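\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{Continuous Margins and Kendall's Tau of the Residual Lifetimes Determine the Joint Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The evolution of the dependence between lifetimes is often described through the Kendall's tau or the Kendall's function of the residual lifetimes. This paper studies the inverse problem for lifetimes with continuous margins. When each lifetime has its own threshold, we prove that the margins and the pairwise Kendall's taus of the residual lifetimes determine the joint distribution, in every dimension and with no assumption on densities, supports or symmetry. No open set of thresholds can be left out. When two lifetimes share one threshold and time is measured by the joint survival probability, we prove that the time dependent Kendall's function determines every symmetric survival copula, and we identify all the families of Kendall's functions that occur. If an exchangeable survival function is smooth and has a nonvanishing derivative in its larger argument on each side of the diagonal, the margins can replace the joint survival probability, and the Kendall's functions reveal whether the generalized weak Kaminsky equation holds. For all exchangeable pairs, the copula of the residual lifetimes converges if and only if its Kendall's function does, and the possible limit Kendall's functions are exactly the concave ones.
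\end{abstract}

\section{Introduction}
In Mulinacci and Ricci (2025), a pair of lifetimes $(X,Y)$ with survival function $\bar F$ is studied through the residual lifetimes
$$
{\bf X}_{s,t}=[X-s,Y-t\,\vert\, X>s,Y>t]\qquad\text{and}\qquad {\bf X}_t={\bf X}_{t,t},
$$
which correspond to the {\it strong} and to the {\it weak} form of the lack-of-memory property. Extending Kaminsky (1983) and Marshall and Olkin (2015), they solve the generalized weak equation
\begin{equation}\label{kam}
\frac{\bar F(x+t,y+t)}{\bar F(t,t)}=d_t\left(\bar F(x,y)\right),\qquad x,y,t\geq 0,
\end{equation}
in which each $d_t$ is an increasing bijection of $[0,1]$. They then follow the dependence of the surviving couples by computing the Kendall's function $K_t$ of ${\bf X}_t$, and relate its behaviour to the premium of joint life annuities. This raises an inverse problem: how much of the distribution is recorded by such time dependent summaries, and which evolutions are possible at all?

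At a fixed time much is lost. Kendall's tau is a single number, and every copula shares its Kendall's function with an associative one (Nelsen et al., 2009). The Kendall's function does identify a copula within the Archimedean class (Genest and Rivest, 1993; see Dietrich, 2026, for dimensions four and higher). Its links with the aging of exchangeable lifetimes are discussed in Nappo and Spizzichino (2019).

For residual lifetimes, the results we know of either restrict the model or use the whole conditional copula. Oakes (1989) and Manatunga and Oakes (1996) study, within frailty models, the cross ratio and the Kendall's tau $\tau_{s,t}$ of ${\bf X}_{s,t}$. Copulas that are invariant under truncation are characterized in Oakes (2005) and in Durante and Jaworski (2012). Limits of conditional copulas are obtained under regular variation assumptions in Juri and W\"uthrich (2003) and in Charpentier and Juri (2006). The closest work in method is Jaworski (2014), where conditioning on one variable is used to describe a bivariate copula by the flow of an ordinary differential equation with a possibly discontinuous right-hand side. Section \ref{weak} adapts that idea to a common threshold.
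\vskip 0.3cm

In this paper all margins are continuous. Our main result (Theorems \ref{T1} and \ref{Td}) concerns the strong case:
\begin{quote}
{\it the margins and the function $(s,t)\mapsto\tau_{s,t}$ determine the joint distribution.}
\end{quote}
The same holds in every dimension for the matrix of pairwise taus of the residual lifetimes. Singular components and arbitrary supports are allowed. Thus $\tau_{s,t}$ does for the dependence what the mean residual life does for a single lifetime. In dimension two the inversion is Lipschitz continuous away from degenerate thresholds.

In the weak case we prove (Theorem \ref{T2}) that the Kendall's functions, indexed by the joint survival probability $\bar F(t,t)$, form a complete system of coordinates for symmetric copulas, and we determine their exact range. Under a smoothness assumption, an exchangeable distribution is also determined by its margins and $(K_t)_{t\geq0}$ (Theorem \ref{T3}).

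Section \ref{prel} fixes the notation. Sections \ref{strong} and \ref{weak} treat the strong and the weak case. Section \ref{dynamics} draws consequences for the long-run dependence and for equation (\ref{kam}), and Section \ref{concl} lists what remains open.

\section{Preliminaries and notation}\label{prel}
A {\it lifetime} is a random variable with values in $(0,+\infty)$ and a continuous distribution function. For a pair of lifetimes $(X,Y)$ we write $\bar F$ for the joint survival function and $\bar F_1,\bar F_2$ for the marginal ones. The survival copula $C$ is the distribution function of $(U_1,U_2)=(\bar F_1(X),\bar F_2(Y))$. The events $\{X>x\}$ and $\{U_1\leq\bar F_1(x)\}$ coincide almost surely, and likewise for any lifetime. We use the standard properties of copulas as given in Nelsen (2006). When two vectors are compared, the objects attached to the second one carry a tilde, which replaces the bar on survival functions.

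\subsection*{Separate thresholds}
If $C(u,v)>0$, let $\tau_C(u,v)$ be the Kendall's tau of $(U_1,U_2)$ given $U_1\leq u$, $U_2\leq v$. The Kendall's tau of ${\bf X}_{s,t}$ is then
$$\tau_{s,t}=\tau_C\left(\bar F_1(s),\bar F_2(t)\right).$$
Let $(U_1',U_2')$ be an independent copy of $(U_1,U_2)$. Conditioning on the independent uniform variables $U_1$ and $U_2'$ gives
\begin{equation}\label{D}
D(u,v):=\PP\left(U_1'<U_1\leq u,\ U_2<U_2'\leq v\right)=\int_0^u\!\!\int_0^v\partial_1C(x,y)\,\partial_2C(x,y)\,dy\,dx .
\end{equation}
Two independent draws from the conditional law have no ties and are discordant with probability $2D/C^2$. Hence
\begin{equation}\label{tauD}
(1-\tau_C)\,C^2=4D\qquad\text{on }\{C>0\}.
\end{equation}

\subsection*{A common threshold}
Let $M=\min(X,Y)$, with survival function $\bar H(t)=\bar F(t,t)$, and let $t^*=\sup\{t:\bar H(t)>0\}$. Set
$$V=\bar F(X,Y),\qquad W=\bar H(M).$$
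Then $W$ is uniform on $(0,1)$ and $0\leq V\leq W$. We write $\pi$ for the law of $(V,W)$. We write $\mathcal P$ for the set of all probability measures on $\{(v,w):0\leq v\leq w\leq1\}$ with a uniform second margin; it is compact under weak convergence.

For $t<t^*$, let $C_t$ be the survival copula of ${\bf X}_t$. Its Kendall's function is
\begin{equation}\label{Kw}
K_t=K^{(\bar H(t))},\qquad\text{where}\qquad K^{(w)}(p)=\PP\left(V\leq pw\,\vert\, W\leq w\right),\quad w\in(0,1].
\end{equation}
We call $(K^{(w)})_{w\in(0,1]}$ the {\it Kendall dynamics} of $(X,Y)$. It is the time dependent Kendall's function with time measured by the joint survival probability. By (\ref{Kw}), the Kendall dynamics and $\pi$ determine each other.

If $(X,Y)$ is exchangeable, then $C$ is symmetric and $\pi$ depends on $C$ only: it is the law $\pi_C$ of
\begin{equation}\label{piC}
\left(C(U_1,U_2),\ C(U^*,U^*)\right),\qquad U^*=\max(U_1,U_2).
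\end{equation}

\section{The strong case: Kendall's tau at separate thresholds}\label{strong}
\subsection{Two lifetimes}
We start with a stability estimate. The point is that (\ref{tauD}) can be read as a Volterra equation for $C$, starting from the sides $u=1$ and $v=1$ where $C$ is known. By (\ref{D}) this equation involves only first derivatives, which are bounded for every copula.

\begin{proposition}\label{stab}
Let $C$ and $\tilde C$ be copulas that are positive at $(u_0,v_0)$, and assume that
$$\eta:=\left(1-\tau_C(u_0,v_0)\right)C(u_0,v_0)^2>0 .$$
Then, on $R=[u_0,1]\times[v_0,1]$,
$$\max_R\vert C-\tilde C\vert\ \leq\ \frac4\eta\,e^{16/\eta}\,\max_R\vert\tau_C-\tau_{\tilde C}\vert .$$
\end{proposition}
\begin{proof}
Set $\Delta=\tilde C-C$, $E=\tilde D-D$ and $\varepsilon=\max_R\vert\tau_C-\tau_{\tilde C}\vert$. By (\ref{tauD}),
$$4E=(1-\tau_C)(C+\tilde C)\,\Delta+(\tau_C-\tau_{\tilde C})\,\tilde C^2\qquad\text{on }R.$$
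Since $D$ is non-decreasing in each argument, $(1-\tau_C)C\geq4D\geq\eta$ on $R$. Therefore
\begin{equation}\label{s1}
\eta\vert\Delta\vert\leq4\vert E\vert+\varepsilon\qquad\text{on }R.
\end{equation}
On the sides $u=1$ and $v=1$ of $R$ we have $\Delta=0$, so that $4\vert E\vert\leq\varepsilon$ there. Moreover, by (\ref{D}),
\begin{equation}\label{s2}
E(u,v)=E(u,1)+E(1,v)-E(1,1)+\int_u^1\!\!\int_v^1\left(\partial_1\Delta\,\partial_2\tilde C+\partial_1C\,\partial_2\Delta\right)dy\,dx .
\end{equation}

For $r\in[0,2]$, let $m(r)=\max\{\vert\Delta(x,y)\vert:(x,y)\in R,\ x+y\geq r\}$. If $G_y$ is the conditional distribution function of $\tilde U_1$ given $\tilde U_2=y$, then $\partial_2\tilde C(x,y)=G_y(x)$ almost everywhere. Since $\Delta$ is Lipschitz and $\Delta(1,y)=0$, Fubini's theorem gives
$$\int_u^1\partial_1\Delta(x,y)\,G_y(x)\,dx=-\int_{[0,1]}\Delta\left(\max(u,\xi),y\right)G_y(d\xi).$$
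For $(u,y)\in R$ this is at most $m(u+y)$ in absolute value. The other product in (\ref{s2}) is handled in the same way, integrating first in $y$. So, for $(u,v)\in R$, the double integral in (\ref{s2}) is at most $2\int_{u+v}^2m(z)\,dz$ in absolute value. With (\ref{s1}) we obtain
$$\eta\,m(r)\leq4\varepsilon+8\int_r^2m(z)\,dz,\qquad r\in[0,2],$$
and Gronwall's inequality gives $m(0)\leq(4\varepsilon/\eta)e^{16/\eta}$.
\end{proof}

The estimate degenerates where the residual lifetimes are comonotone or undefined. Uniqueness holds there too.

\begin{theorem}\label{T1}
Let two pairs of lifetimes have the same (continuous) margins. If $\tau_{s,t}=\tilde\tau_{s,t}$ for all $s,t\geq0$ at which both survival functions are positive, then the two pairs have the same distribution.
\end{theorem}
\begin{proof}
The assumption says that $\tau_C=\tau_{\tilde C}$ wherever $C$ and $\tilde C$ are both positive. By symmetry it is enough to prove $\tilde C\leq C$.

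First let ${\bf z}$ belong to $\Omega=\{D>0\}$, so that $C({\bf z})>0$. On the segment from ${\bf z}$ to $(1,1)$ we have $D>0$ and $C\geq C({\bf z})$. By Proposition \ref{stab}, $\tilde C=C$ at every point of the segment where $\tilde C>0$. So on the segment the continuous function $\tilde C$ takes no value in $(0,C({\bf z}))$, and it equals $1$ at $(1,1)$. It follows that $\tilde C({\bf z})>0$, and then $\tilde C({\bf z})=C({\bf z})$. Thus $\tilde C=C$ on the closure of $\Omega$, as well as on the sides $u=1$ and $v=1$.

Now let ${\bf z}\in[0,1]^2$ be arbitrary. Among the points $(x,y)\geq{\bf z}$ with $C(x,y)=C({\bf z})$, choose one that maximizes $x+y$. Suppose that $x<1$ and $y<1$. By maximality, for every small $\varepsilon>0$ both rectangles
$$(x,x+\varepsilon]\times[0,y]\qquad\text{and}\qquad[0,x]\times(y,y+\varepsilon]$$
have positive $C$-measure. Hence $D(x+\varepsilon,y+\varepsilon)>0$ by the definition in (\ref{D}), and $(x,y)$ lies in the closure of $\Omega$. So in all cases $\tilde C(x,y)=C(x,y)$, and
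$$\tilde C({\bf z})\leq\tilde C(x,y)=C(x,y)=C({\bf z}).\qedhere$$
\end{proof}

\subsection{Any number of lifetimes}
Let ${\bf X}=(X_1,\dots,X_d)$ be a vector of lifetimes with survival function $\bar F$. If $\bar F({\bf x})>0$ and $i<j$, let $\tau^{ij}_{\bf x}$ be the Kendall's tau of $(X_i,X_j)$ given $X_1>x_1,\dots,X_d>x_d$.

\begin{theorem}\label{Td}
Let two vectors of $d\geq2$ lifetimes have the same (continuous) univariate margins. If $\tau^{ij}_{\bf x}=\tilde\tau^{ij}_{\bf x}$ for all $i<j$ and all ${\bf x}\in[0,+\infty)^d$ at which both survival functions are positive, then the two vectors have the same distribution.
\end{theorem}
\begin{proof}
We use induction on $d$, the case $d=2$ being Theorem \ref{T1}. Setting one threshold equal to $0$ shows that the assumption passes to the subvectors of length $d-1$. Their distributions therefore agree.

Fix $x_3,\dots,x_d$. The event $\{X_3>x_3,\dots,X_d>x_d\}$ has the same probability for the two vectors. If this probability is zero, both survival functions vanish for all $x_1,x_2$. Otherwise the two conditional distributions of the first two components have the same continuous margins and satisfy the assumption of Theorem \ref{T1}. So they coincide.
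\end{proof}

As a consequence, the invariance of a rank correlation alone forces the invariance of the whole copula.

\begin{corollary}\label{clayton}
\begin{enumerate}
\item The lifetimes $X_1,\dots,X_d$ are mutually independent if and only if all the $\tau^{ij}_{\bf x}$ vanish.
\item All the $\tau^{ij}_{\bf x}$ equal one constant $\tau\in(0,1)$ if and only if the survival copula is the Clayton copula with parameter $\theta=2\tau/(1-\tau)$. For $d=2$ this also holds for $\tau\in[-1,0)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The Clayton copula is Archimedean with generator $\psi(x)=(1+\theta x)_+^{-1/\theta}$, and its Kendall's tau is $\theta/(\theta+2)$. Independence corresponds to $\theta=0$ and $\psi(x)=e^{-x}$. Whenever $\psi(c)>0$ we have $\psi(c+x)/\psi(c)=\psi(x/(1+\theta c))$, so the residual lifetimes keep the same copula. This proves the ``if'' parts, and Theorem \ref{Td} gives the converses.
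\end{proof}

\subsection{No open set of thresholds is redundant}
Near independence, the function $\tau_{s,t}$ can be prescribed freely.

\begin{proposition}\label{free}
For every $T>0$ there is $\varepsilon>0$ with the following property. Every $C^2$ function $\tau$ on $[0,+\infty)^2$ that vanishes outside $[0,T]^2$ and satisfies $\Vert\tau\Vert_{C^2}<\varepsilon$ is the function $\tau_{s,t}$ of a distribution with a positive density and standard exponential margins.
\end{proposition}
\begin{proof}
Write $1-\tau=e^{2\theta}$ and look for $\bar F=e^{-\Lambda}$, with
$$\Lambda(s,t)=s+t+\int_0^s\!\!\int_0^tg(x,y)\,dy\,dx .$$
Here $g$ is continuous, vanishes outside $[0,T]^2$ and satisfies $\vert g\vert\leq\min\left(\frac1{2T},\frac15\right)$. The partial derivatives $\Lambda_s$ and $\Lambda_t$ then lie in $[\frac12,\frac32]$. Hence $\bar F_{st}=(\Lambda_s\Lambda_t-g)\bar F>0$ and $\bar F\leq e^{-(s+t)/2}$, so $\bar F$ is a survival function with the required margins.

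By (\ref{D}) and (\ref{tauD}), we need $e^{2\theta}\bar F^2=4\int_s^\infty\!\int_t^\infty\bar F_s\bar F_t$. Both sides vanish at infinity, so this is equivalent to $(e^{2\theta}\bar F^2)_{st}=4\bar F_s\bar F_t$, that is to
$$g=\theta_{st}+2\theta_s\theta_t-2\theta_s\Lambda_t-2\theta_t\Lambda_s+2\left(1-e^{-2\theta}\right)\Lambda_s\Lambda_t .$$
If $\Vert\theta\Vert_{C^2}$ is small, the right-hand side maps the above set of functions $g$ into itself and is a contraction in the uniform norm. Its fixed point gives the distribution.
\end{proof}

\begin{remark}
By (\ref{tauD}), $\tau_{s,t}$ is continuous where it is defined, so a dense set of thresholds is enough in Theorem \ref{T1}. A set that is not dense is never enough. Indeed, for any non-empty open set of thresholds, Proposition \ref{free} provides dependent lifetimes whose $\tau_{s,t}$ vanishes outside that set.
\end{remark}

\section{The weak case: Kendall's function at a common threshold}\label{weak}
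\subsection{Uniqueness and admissible dynamics}
We first show that, for an arbitrary pair of lifetimes, the Kendall dynamics determines the copula once it is split according to which lifetime ends first. Define
$$\pi^+(B)=\PP\left((V,W)\in B,\ V<W,\ X>Y\right),$$
and define $\pi^-$ in the same way with $X<Y$.

\begin{lemma}\label{split}
Two pairs of lifetimes with the same measures $\pi^+$ and $\pi^-$ have the same survival copula.
\end{lemma}
\begin{proof}
Fix $u_1,u_2\in(0,1)$, choose $x,y$ with $\bar F_1(x)=u_1$ and $\bar F_2(y)=u_2$, and set
$$a(w)=\PP(X>x,\ W\leq w),\qquad b(w)=\PP(Y>y,\ W\leq w),\qquad w\in[0,1].$$
Define $\tilde a$ and $\tilde b$ from the same $u_1,u_2$. The function $a$ is continuous and non-decreasing, with $a(w)\leq w$ and $a(1)=u_1$. Moreover $a(\bar H(t))=\bar F(\max(x,t),t)$, so that $a(W)=\bar F(\max(x,M),M)$. This gives two implications:
\begin{enumerate}
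\item[(i)] if $X>Y$ and $V<a(W)$, then $X>x$;
\item[(ii)] if $X>x$ and $a(W)<W$, then $M<x$, hence $X>Y$ and $V\leq a(W)$.
\end{enumerate}

Suppose that $\tilde a(w_0)<a(w_0)$. Since $\tilde a(1)=a(1)$, there is a first $w_1>w_0$ at which the two functions agree. On $I=(w_0,w_1)$ we have $\tilde a(w)<a(w)\leq w$. Applying (ii) to the second pair and (i) to the first one, we get
$$\tilde a(w_1)-\tilde a(w_0)\leq\pi^+\{v\leq\tilde a(w),\ w\in I\}\leq\pi^+\{v<a(w),\ w\in I\}\leq a(w_1)-a(w_0).$$
This contradicts $\tilde a(w_0)<a(w_0)$. By symmetry $a=\tilde a$, and in the same way $b=\tilde b$.

It remains to recover $C(u_1,u_2)=\bar F(x,y)$ from $a$ and $b$. Let $w_a$ and $w_b$ be the largest fixed points of $a$ and $b$. We claim that
$$\bar F(x,y)=\max\{a(w_b),\,b(w_a)\}.$$
On $\{W\leq w_b\}$ we have $Y>y$ almost surely, so $a(w_b)\leq\bar F(x,y)$; likewise $b(w_a)\leq\bar F(x,y)$. Now $\bar H(y)$ is a fixed point of $b$, so if $x\geq y$ then $a(w_b)\geq a(\bar H(y))=\bar F(x,y)$. The case $x\leq y$ is symmetric.
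\end{proof}

\begin{theorem}\label{T2}
The map $C\mapsto\pi_C$ is a homeomorphism from the set of all symmetric bivariate copulas, with the uniform distance, onto $\mathcal P$. In particular, the Kendall dynamics determines the survival copula among exchangeable pairs of lifetimes.
\end{theorem}
\begin{proof}
{\it Injectivity.} If $X=Y$ then $V=W$. So, for an exchangeable pair, both $\pi^+$ and $\pi^-$ equal one half of the restriction of $\pi$ to $\{v<w\}$, and Lemma \ref{split} applies.
\smallskip

{\it Continuity.} If $C_n\to C$ uniformly, the vectors $(U_1,U_2)$ converge in law and the continuous maps in (\ref{piC}) converge uniformly. Hence $\pi_{C_n}\to\pi_C$. The set of symmetric copulas is compact, so the map is a homeomorphism onto a closed subset of $\mathcal P$. It is now enough to show that its image is dense.
\smallskip

{\it Density.} Given an element of $\mathcal P$, consider the corresponding law of $(V/W,W)$ on $[0,1]^2$. Spread the mass of each cell of the $n\times n$ grid uniformly over that cell, and then replace the measure on the strip $w\leq1/n$ by Lebesgue measure. The second margin stays uniform, and the resulting elements of $\mathcal P$ converge to the given one as $n\to\infty$.

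Let $(V,W)$ follow one of these approximations, and set $k(v,w)=\PP(V\leq v\,\vert\, W=w)$. The function $k$ is Lipschitz in $v$ with constant $n/w$ and piecewise continuous in $w$. It vanishes for $v\leq0$ and equals $v/w$ for $0\leq v\leq w\leq1/n$. For $z\in(0,1]$, let $A(z,\cdot)$ be the unique solution on $[z,1]$ of
\begin{equation}\label{ode}
A(z,w)=z+\frac12\int_z^wk\left(A(z,r),r\right)dr .
\end{equation}
Since $0\leq k\leq1$, we have $z\leq A(z,w)<w$ for $w>z$. Distinct solutions do not meet, so $A(z,w)$ is strictly increasing in $z$; it is also continuous. For $w\leq1/n$ we have $A(z,w)=\sqrt{zw}$. As $0$ solves the differential equation, continuous dependence gives $A(0+,w)=0$ for every $w$. Thus $A(\cdot,w)$ is an increasing bijection of $(0,w]$.

Define $Z\leq W$ by $A(Z,W)=V$. Let $(Z_1,Z_2)$ be $(Z,W)$ or $(W,Z)$, according to an independent fair coin. For $z\leq w$, by (\ref{ode}),
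$$\PP(Z_1\leq z,\ Z_2\leq w)=\PP(W\leq z)+\tfrac12\PP(Z\leq z<W\leq w)=A(z,w).$$
So $X=-\log Z_1$ and $Y=-\log Z_2$ are exchangeable lifetimes with $\bar H(t)=e^{-t}$. They satisfy $\bar H(M)=W$ and $\bar F(X,Y)=A(Z,W)=V$, as required.
\end{proof}

In other words, the conditional distributions of $V/W\in[0,1]$ given $W$ are free parameters for symmetric copulas. In terms of Kendall's functions this reads as follows.

\begin{corollary}\label{range}
\begin{enumerate}
\item Let $K^{(w)}$, $w\in(0,1]$, be distribution functions of laws on $[0,1]$. They form the Kendall dynamics of a pair of lifetimes if and only if, for all $w<w'$,
$$v\mapsto w'K^{(w')}(v/w')-wK^{(w)}(v/w)\quad\text{is non-decreasing on }\mathbb R .$$
In that case they form the Kendall dynamics of exactly one symmetric copula.
\item Two exchangeable pairs of lifetimes with the same strictly decreasing $\bar H$ and the same $(K_t)_{t\geq0}$ have the same distribution.
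\end{enumerate}
\end{corollary}
\begin{proof}
1. For a pair of lifetimes the displayed function is $\PP(V\leq v,\ w<W\leq w')$, which is non-decreasing. Conversely, the condition makes $(v,w)\mapsto wK^{(w)}(v/w)$ a bivariate distribution function with a uniform second margin. It gives no mass to $(w,+\infty)\times[0,w]$ for any $w$, so it defines an element of $\mathcal P$, and Theorem \ref{T2} applies.

2. The two pairs have the same Kendall dynamics, hence the same copula $C$. With $\delta(u)=C(u,u)$ we have $\delta\circ\bar F_1=\bar H=\delta\circ\tilde F_1$. Since $\bar H$ is strictly decreasing and $\bar F_1$ takes all values in $(0,1]$, $\delta$ is injective. So the margins agree.
\end{proof}

\begin{remark}
By part 1, every pair of lifetimes shares its Kendall dynamics with exactly one symmetric copula. Symmetry therefore cannot be dropped from the uniqueness statement in Theorem \ref{T2}. Symmetric copulas play for the Kendall dynamics the role that associative copulas play for a single Kendall's function in Nelsen et al. (2009).
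\end{remark}

\subsection{Given margins}\label{margins}
We now ask whether the margins can replace $\bar H$ in Corollary \ref{range}. The joint survival probability is then unknown, so $(K_t)_{t\geq0}$ no longer gives $\pi$ directly.

We call an exchangeable pair {\it regular} if the restriction of $\bar F$ to the wedge $\{x\geq y\geq0\}$ is of class $C^3$ up to the boundary and satisfies $\partial_1\bar F<0$ there. A singular component on the diagonal is allowed. All derivatives of $\bar F$ below are taken within the wedge.

For a regular pair, $\bar H'<0$. For $0<v\leq\bar H(y)$, define $\xi(v,y)\geq y$ and $q(v,y)$ by
$$\bar F(\xi(v,y),y)=v,\qquad q(v,y)=-\partial_2\bar F(\xi(v,y),y).$$
If $M\geq\bar H^{-1}(v)$, then $V\leq v$. If $M<\bar H^{-1}(v)$, then $V\leq v$ means that $\max(X,Y)\geq\xi(v,M)$. Hence, for $0<v\leq\bar H(t)$,
\begin{equation}\label{J}
J(v,t):=\PP(V\leq v,\ M>t)=\bar H(t)\,K_t\!\left(\frac v{\bar H(t)}\right)=v+2\int_t^{\bar H^{-1}(v)}q(v,y)\,dy .
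\end{equation}
The function $J$ is of class $C^2$, with partial derivatives $J_v\geq0$ and $J_t=-2q$.

\begin{theorem}\label{T3}
Let $(X,Y)$ be a regular exchangeable pair. Suppose that another exchangeable pair, not assumed to be regular, has the same margins and satisfies $\tilde K_t=K_t$ whenever $\tilde H(t)>0$. Then the two pairs have the same distribution.
\end{theorem}
\begin{proof}
The common margin is locally Lipschitz, hence so are $\tilde F$ and $\tilde H$. Let $\tilde f=-\tilde H'$. On the interval where $\tilde H>0$, set $c=\tilde H/\bar H$ and $\Gamma=\log c$. By assumption,
\begin{equation}\label{Jtilde}
\PP(\tilde V\leq v,\ \tilde M>t)=c(t)\,J\left(v/c(t),t\right),\qquad0<v\leq\tilde H(t).
\end{equation}

{\it Step 1: an equation for the sections of $\tilde F$.} Where $c'(y)$ exists, define
$$\tilde q(v,y)=c(y)\,q(B,y)-\tfrac12c'(y)\left[J(B,y)-BJ_v(B,y)\right],\qquad B=v/c(y).$$
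This function is continuous in $v\in(0,\tilde H(y)]$. Let $\tilde k(\cdot,y)$ be the conditional distribution function of $\tilde V$ given $\tilde M=y$. Differentiate (\ref{Jtilde}) in $t$ for rational $v$, and use the monotonicity of $\tilde k(\cdot,y)$. For almost every $y$ we obtain
\begin{equation}\label{ktilde}
\tilde k(v-,y)\tilde f(y)=\tilde k(v,y)\tilde f(y)=2\tilde q(v,y)\qquad\text{for all }v\in(0,\tilde H(y)).
\end{equation}

Fix $x$ with $\tilde H(x)>0$ and let $\alpha(y)=\tilde F(x,y)$ for $y\in[0,x]$. On $\{\tilde M<x\}$, the event $\{\tilde X>x\}$ contains $\{\tilde X>\tilde Y,\ \tilde V<\alpha(\tilde M)\}$ and is contained in $\{\tilde X>\tilde Y,\ \tilde V\leq\alpha(\tilde M)\}$. By exchangeability, for almost every $y<x$,
$$\tfrac12\tilde k(\alpha(y)-,y)\tilde f(y)\leq-\alpha'(y)\leq\tfrac12\tilde k(\alpha(y),y)\tilde f(y).$$
Where $\alpha(y)<\tilde H(y)$, (\ref{ktilde}) gives $-\alpha'(y)=\tilde q(\alpha(y),y)$. If $\alpha(y)=\tilde H(y)$, exchangeability shows that $\tilde H$ is constant on $[y,x]$. At almost all such $y$ we have $\tilde f(y)=0$, and the same identity holds with both sides equal to zero.

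Now write $\alpha(y)=c(y)\bar F(z_x(y),y)$, that is $z_x(y)=\xi(\alpha(y)/c(y),y)$. This function is Lipschitz in $y$ and jointly continuous in $(x,y)$. Substituting in $-\alpha'=\tilde q(\alpha,y)$, we get
\begin{equation}\label{z}
z_x'(y)=\Gamma'(y)\,\kappa\left(z_x(y),y\right)\ \text{ a.e.},\qquad z_x(0)=z_x(x)=x,
\end{equation}
where
$$\kappa(z,y)=\frac{J(B,y)-BJ_v(B,y)-2B}{2\,\partial_1\bar F(z,y)},\qquad B=\bar F(z,y).$$
The condition $z_x(0)=x$ expresses the equality of the margins. The function $\kappa$ is $C^1$ on the wedge. It is positive on the diagonal, where $J(B,y)=B$.
\smallskip

{\it Step 2: $\Gamma$ vanishes.} Let $t_0=\sup\{t\geq0:\tilde H=\bar H\text{ on }[0,t]\}$ and suppose that $t_0<+\infty$. Choose $\varepsilon_0>0$ such that $\kappa>0$ on the triangle $t_0\leq y\leq z\leq t_0+\varepsilon_0$, and let $L$ be the maximum of $\vert\partial_2\kappa\vert/\kappa$ there. Then choose $\varepsilon\in(0,\varepsilon_0]$ such that $L\varepsilon\leq1/3$, $\tilde H(t_0+\varepsilon)>0$, and $z_x(y)\leq t_0+\varepsilon_0$ whenever $t_0\leq y\leq x\leq t_0+\varepsilon$. Let $\gamma$ be the maximum of $\vert\Gamma\vert$ on $[t_0,t_0+\varepsilon]$.

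For $x\in[t_0,t_0+\varepsilon]$, set
$$\Psi(y)=\int_x^{z_x(y)}\frac{dr}{\kappa(r,y)},\qquad y\in[t_0,x].$$
Since $\Gamma=0$ on $[0,t_0]$, (\ref{z}) gives $\Psi(t_0)=\Psi(x)=0$ and $\vert\Psi'-\Gamma'\vert\leq L\vert\Psi\vert$ almost everywhere. Therefore $\vert\Psi-\Gamma\vert\leq\frac13\max\vert\Psi\vert$ on $[t_0,x]$. It follows that $\max\vert\Psi\vert\leq\frac32\gamma$ and, taking $y=x$, that $\vert\Gamma(x)\vert\leq\gamma/2$. As $x$ is arbitrary, $\gamma=0$, which contradicts the definition of $t_0$.

So $\tilde H=\bar H$ everywhere. By (\ref{z}), $z_x\equiv x$, that is $\tilde F=\bar F$.
\end{proof}

\section{Consequences for the dependence dynamics}\label{dynamics}
\subsection{Trajectories and limits}
Let $\tau^{(w)}=3-4\int_0^1K^{(w)}(p)\,dp$. This is the Kendall's tau of ${\bf X}_t$ when $\bar H(t)=w$.

\begin{proposition}
A function $w\mapsto\tau^{(w)}$ from $(0,1]$ to $[-1,1]$ arises from a pair of lifetimes if and only if
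\begin{equation}\label{speed}
\left\vert w_2^2\,\tau^{(w_2)}-w_1^2\,\tau^{(w_1)}\right\vert\leq w_2^2-w_1^2\qquad\text{for all }w_1<w_2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $\sigma(r)=\EE[V/W\,\vert\, W=r]$. By (\ref{Kw}), $\tau^{(w)}=4\,\EE[V/w\,\vert\, W\leq w]-1$, so that
$$w^2\tau^{(w)}=\int_0^w2r\left(2\sigma(r)-1\right)dr .$$
Condition (\ref{speed}) is equivalent to such a representation with a measurable $\sigma$ taking values in $[0,1]$. Every such $\sigma$ occurs, by Theorem \ref{T2} applied to the law of $(\sigma(W)W,W)$.
\end{proof}

For exchangeable pairs, the convergence of the copula $C_t$ reduces to that of a univariate distribution. No regular variation is assumed.

\begin{theorem}\label{T4}
Let $(X,Y)$ be an exchangeable pair of lifetimes. As $t\uparrow t^*$, $C_t$ converges if and only if $K_t$ converges weakly, and the limit copula $C_K$ depends only on the limit $K$ of $K_t$. The possible limits $K$ are exactly the distribution functions of laws on $[0,1]$ that are concave on $[0,1]$. An exchangeable pair with survival copula $C_K$ has $C_t=C_K$ for all $t<t^*$.
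\end{theorem}
\begin{proof}
With $w=\bar H(t)$, the measure $\pi_{C_t}$ is the law of $(V,W)/w$ given $W\leq w$. Hence
\begin{equation}\label{scale}
\pi_{C_t}\left([0,v]\times[0,r]\right)=r\,K^{(rw)}(v/r),\qquad r\in(0,1].
\end{equation}
If $C_t$ converges, then so do $\pi_{C_t}$ and its first margin $K_t$.

Conversely, let $K_t\to K$, that is $K^{(w)}\to K$ as $w\downarrow0$. By (\ref{scale}), every limit point of $\pi_{C_t}$ in $\mathcal P$ has distribution function $rK(v/r)$. So there is only one limit point, say $\pi_K$. By Theorem \ref{T2}, $C_t$ converges to the symmetric copula $C_K$ that corresponds to $\pi_K$.

Under $\pi_K$, the law of $(V,W)/w$ given $W\leq w$ is again $\pi_K$. By Theorem \ref{T2}, this gives the invariance of $C_K$. It also shows that $S=V/W$ is independent of $W$. So $K$ is the distribution function of $SW$, which is concave on $[0,1]$.

Finally, by Khintchine's representation (Feller, 1971, Section V.9), every concave $K$ as in the statement is the distribution function of $SW$, with $W$ uniform and $S\in[0,1]$ independent of $W$. Theorem \ref{T2}, applied to the law of $(SW,W)$, gives an exchangeable pair with $K_t=K$ for all $t<t^*$.
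\end{proof}

\begin{example}
All extreme value copulas with Kendall's tau $\tau$ share the Kendall's function $p-(1-\tau)p\log p$ (Ghoudi et al., 1998). The exchangeable Marshall--Olkin distribution with that tau keeps this function at all times, by lack of memory. By Theorem \ref{T2}, an exchangeable pair has $K_t(p)=p-(1-\tau)p\log p$ for all $t<t^*$ if and only if it has that Marshall--Olkin survival copula. For $\tau=0$ this characterizes independence among exchangeable pairs.
\end{example}

\begin{example}
The Kendall's functions identify a symmetric copula, but their position relative to the independence curve does not order annuity premiums. Let $W$ be uniform and $U^*=(1+5W)/6$. With probability $2/3$ let $U_1=U_2=U^*$. Otherwise let $(U_1,U_2)$ be $(W/6,U^*)$ in random order. This defines a symmetric copula for which $V/W$ equals $1$ in the first case and $1/6$ in the second. Hence
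$$K_t(p)=\tfrac23p+\min\left(\tfrac13,2p\right),\qquad t<t^* .$$
Since $K_t(1/6)=4/9<(1+\log6)/6$ and $p-p\log p$ is concave, $K_t(p)<p-p\log p$ on $(0,1)$. So the dependence is positive, in the sense of the Kendall's function, at all times $t<t^*$.

However, $\bar H(t)=0$ as soon as $\bar F_1(t)\leq1/6$. The undiscounted joint life premium $\int_0^\infty\bar H(t)\,dt$ is therefore at most $t^*$. Its value under independence, $\int_0^\infty\bar F_1(t)^2\,dt$, can be made arbitrarily large by stretching the margin beyond $t^*$.
\end{example}

\subsection{Recognizing the generalized weak Kaminsky equation}
Ricci (2024) and Mulinacci and Ricci (2025, Section 5.1) show that the Kendall's functions of smooth solutions of (\ref{kam}) have the form (\ref{form}) below. For regular exchangeable pairs, this form characterizes the equation.

\begin{proposition}
A regular exchangeable pair satisfies (\ref{kam}) if and only if there is a function $\rho$ such that
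\begin{equation}\label{form}
K_t\!\left(\frac{\bar H(t+z)}{\bar H(t)}\right)=\frac{\bar H(t+z)-\bar H'(t+z)\,\rho(z)}{\bar H(t)},\qquad t,z\geq0 .
\end{equation}
\end{proposition}
\begin{proof}
Let $\Lambda=\bar H^{-1}\circ\bar F$ on the wedge. Taking $x=y$ in (\ref{kam}) identifies $d_t$, and shows that (\ref{kam}) is equivalent to
\begin{equation}\label{shift}
\Lambda(x+t,y+t)=\Lambda(x,y)+t .
\end{equation}
By (\ref{J}), condition (\ref{form}) holds if and only if $q(\bar H(l),y)=-\bar H'(l)\,g(l-y)$ for all $l\geq y\geq0$ and some function $g$, in which case $\rho(z)=2\int_0^zg$. Taking $y=0$ shows that $g$ is then $C^1$. Since $q(\bar F(x,y),y)=-\bar H'(\Lambda)\,\partial_2\Lambda$, the condition reads
\begin{equation}\label{auto}
\partial_2\Lambda(x,y)=g\left(\Lambda(x,y)-y\right).
\end{equation}

If (\ref{auto}) holds, the functions $y\mapsto\Lambda(x,y)$ and $y\mapsto\Lambda(x+t,y+t)-t$ solve the same differential equation on $[0,x]$, and both equal $x$ at $y=x$. This gives (\ref{shift}). Conversely, (\ref{shift}) gives $\Lambda(x,y)=y+\phi(x-y)$ with $\phi=\Lambda(\cdot,0)$, so (\ref{auto}) holds with $g=1-\phi'\circ\phi^{-1}$.
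\end{proof}

\section{Conclusions}\label{concl}
For lifetimes with continuous margins, following Kendall's tau across all thresholds loses no information: with the margins, it determines the joint distribution in every dimension. Along a common threshold, the Kendall dynamics of a pair determines a symmetric copula, and the monotonicity condition of Corollary \ref{range} is the only constraint on it. For a general pair, it determines the copula once the order of the two deaths is recorded.

Two questions are not settled here. We have not shown whether the regularity assumption in Theorem \ref{T3} can be removed. Also, Proposition \ref{free} constructs distributions with a prescribed $\tau_{s,t}$ only near independence, and a description of all attainable functions $\tau_{s,t}$ remains open.

\begin{thebibliography}{99}
\bibitem{CJ} A. Charpentier, A. Juri. ``Limiting dependence structures for tail events, with applications to credit derivatives''. In: Journal of Applied Probability (2006), Volume 43, pp. 563--586.
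\bibitem{Di} N.P. Dietrich. ``Archimedean copulas are uniquely determined by their Kendall distribution function in dimension $d\geq4$''. In: arXiv:2611.41064 (2026).
\bibitem{DJ} F. Durante, P. Jaworski. ``Invariant dependence structure under univariate truncation''. In: Statistics (2012), Volume 46, pp. 263--277.
\bibitem{Fe} W. Feller. ``An Introduction to Probability Theory and Its Applications'', Volume II. Wiley, 2nd Edn (1971).
\bibitem{GR} C. Genest, L.-P. Rivest. ``Statistical inference procedures for bivariate Archimedean copulas''. In: Journal of the American Statistical Association (1993), Volume 88, pp. 1034--1043.
\bibitem{GKR} K. Ghoudi, A. Khoudraji, L.-P. Rivest. ``Propri\'et\'es statistiques des copules de valeurs extr\^emes bidimensionnelles''. In: Canadian Journal of Statistics (1998), Volume 26, pp. 187--197.
\bibitem{Ja} P. Jaworski. ``On the characterization of copulas by differential equations''. In: Communications in Statistics -- Theory and Methods (2014), Volume 43, pp. 3402--3428.
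\bibitem{JW} A. Juri, M.V. W\"uthrich. ``Tail dependence from a distributional point of view''. In: Extremes (2003), Volume 6, pp. 213--246.
\bibitem{Ka} K.S. Kaminsky. ``An aging property of the Gompertz survival function and a discrete analog''. Tech. Rep., Department of Mathematical Statistics, University of Ume\aa\ (1983).
\bibitem{MaO} A.K. Manatunga, D. Oakes. ``A measure of association for bivariate frailty distributions''. In: Journal of Multivariate Analysis (1996), Volume 56, pp. 60--74.
\bibitem{MO} A.W. Marshall, I. Olkin. ``A bivariate Gompertz--Makeham life distribution''. In: Journal of Multivariate Analysis (2015), Volume 139, pp. 219--226.
\bibitem{MR} S. Mulinacci, M. Ricci. ``Kaminsky Type Functional Equations and Bivariate Residual Lifetimes Distributions''. In: arXiv:2508.05079 (2025).
\bibitem{NS} G. Nappo, F.L. Spizzichino. ``Revisiting Relations between Stochastic Ageing and Dependence for Exchangeable Lifetimes with an Extension for the IFRA/DFRA Property''. In: arXiv:1905.10326 (2019).
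\bibitem{Ne} R.B. Nelsen. ``An Introduction to Copulas''. Springer, 2nd Edn (2006).
\bibitem{NQRU} R.B. Nelsen, J.J. Quesada-Molina, J.A. Rodr\'iguez-Lallena, M. \'Ubeda-Flores. ``Kendall distribution functions and associative copulas''. In: Fuzzy Sets and Systems (2009), Volume 160, pp. 52--57.
\bibitem{O1} D. Oakes. ``Bivariate survival models induced by frailties''. In: Journal of the American Statistical Association (1989), Volume 84, pp. 487--493.
\bibitem{O2} D. Oakes. ``On the preservation of copula structure under truncation''. In: Canadian Journal of Statistics (2005), Volume 33, pp. 465--468.
\bibitem{Ri} M. Ricci. ``A Generalization of Bivariate Lack-of-Memory Properties''. In: arXiv:2401.11457 (2024).
\end{thebibliography}
\end{document}
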